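# MAP Inference is Fixed-Parameter Tractable in Genus and Frustration

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference in a binary pairwise Markov random field (MRF) with arbitrary singleton potentials is NP-hard, even on planar graphs. We show that if the model is given with a cellular embedding of Euler genus $g$ that has $k$ frustrated faces, then it can be solved exactly in time $(4g+4k+4)^{g+k}$ times a fixed polynomial in the input size. The method is a reparameterization, computable in polynomial time, after which inference is one shortest path problem. It also gives an exact linear program of comparable size. Next we replace $k$ by the maximum number $\nu$ of vertex-disjoint frustrated cycles, and extend the algorithm to clique sums of embedded graphs with apex vertices. In particular, for each fixed $t$, inference on $K_{3,t}$-minor-free graphs is fixed-parameter tractable in $\nu$. The results apply to maximum weight stable set, and give the fixed-parameter algorithm for planar graphs with $k$ odd faces asked for by Choi et al. (2025).

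## 1 INTRODUCTION

A binary pairwise MRF has a two-valued variable at each vertex of a graph $G=(V,E)$. Its MAP problem is to find

$$x^*\in\arg\max_x\ \sum_{v\in V}\psi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v).\tag{1}$$

Each edge is *associative* or *repulsive*, according to whether it favors equal or unequal values. A cycle is *frustrated* if it has an odd number of repulsive edges. Without frustrated cycles, (1) is a minimum cut problem.

Weller & Jebara (2013) asked which sign patterns let (1) be reparameterized, for all potentials, into a maximum weight stable set (MWSS) problem on a perfect graph. In their setting, every block must either have no frustrated cycle or consist of triangles on a common base. Behind this lies a broader question: how does the cost of exact inference grow with the amount of frustration?

For example, take a 4-connected pixel grid whose edges are associative except where they cross one of $c$ edge-disjoint open contours. Only the faces at the ends of the contours are frustrated, so there are at most $2c$ such faces. Yet if the contours are long, both the treewidth and the number of variables that must be clamped to remove all frustrated cycles can be large. We show that such a model can be solved in time $2^{O(c\log c)}$ times a polynomial whose degree does not depend on $c$.

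### 1.1 RELATED WORK

Planar Ising models without fields can be solved by matching, but fields make them NP-hard (Barahona, 1982). Weller (2015) extended the perfect graph approach to blocks whose frustrated cycles share a vertex. Weller (2016) characterized tightness of the triplet relaxation by forbidden signed minors.

MWSS is the case of strongly repulsive edges, where frustrated means odd. Gerards (1989) solved it on a class that includes planar graphs with two odd faces. Conforti et al. (2020) gave a polynomial algorithm and polynomial-size linear programs when the genus and the number of disjoint odd cycles are both fixed. They reduce the problem to finding a cheapest circulation in a given homology class, which was studied further by Morell et al. (2021). Fiorini et al. (2025) gave an algorithm with no restriction on the genus. In these three works, the degree of the polynomial grows with the parameters.

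Choi et al. (2025, Question 1.8) asked whether stable set on planar graphs with $k$ odd faces can be solved in time $f(k)n^{O(1)}$. Fiorini, Kober & McFarland (2026) also study odd faces as a parameter for stable set in embedded graphs. We did not have the full text of that paper for comparison, so we cannot rule out overlap with section 4. We claim no priority for polynomial-time solvability at fixed parameter values.

We borrow several ideas. Removing singleton terms by persistency comes from Nemhauser & Trotter (1975) and Hammer et al. (1984). Passing to unbounded variables and dual circulations comes from Conforti et al. (2020). Relaxing equations to congruences goes back to Gomory (1969). Chambers et al. (2012) used the polytope of homology classes of flows, and Erickson & Nayyeri (2011) used shortest paths in homology covers modulo 2. Our new step is to show that a congruence relaxation is *exact*, with a modulus independent of the size and weights of the model, when the reparameterization is central in such a polytope.

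### 1.2 CONTRIBUTION AND SUMMARY

Section 2 fixes notation. Section 3 proves the exactness result, Theorem 5, which holds for every topology.

Section 4 applies it to embedded models. Theorem 8 gives the algorithm for Euler genus $g$ and $k$ frustrated faces, and Theorem 9 gives an exact linear program. Under the Exponential Time Hypothesis, the dependence on $g+k$ is optimal up to a logarithmic factor in the exponent.

Section 5 replaces $k$ by the maximum number $\nu$ of vertex-disjoint frustrated cycles. This makes both the algorithm and the linear programs of Conforti et al. (2020) fixed-parameter. Section 6 extends the algorithm to clique sums of embedded graphs with apex vertices. We do not settle fixed-parameter tractability in $\nu$ on arbitrary graphs.

## 2 BACKGROUND

### 2.1 SIGNED GRAPHS AND EMBEDDINGS

Graphs have no loops but may have parallel edges. Components can be solved separately, so we assume that $G$ is connected and has an edge. Edge $e$ has sign $\sigma_e=1$ if it is associative and $\sigma_e=-1$ if it is repulsive.

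A closed walk is frustrated if the product of its signs is $-1$. Every such walk contains a frustrated cycle. A signed graph with no frustrated cycle is *balanced*, and can be made fully associative by flipping variables (Harary, 1953). We write $\nu$ for the maximum number of vertex-disjoint frustrated cycles.

An embedding in a closed surface, orientable or not, is *cellular* if every face is a disc. Its Euler genus $g$ then satisfies $|V|-|E|+|F|=2-g$, where $F$ is the set of faces. Any embedding of a connected graph yields a cellular one of no larger Euler genus. Each edge is traversed twice in total by the boundary walks of the faces, and we call these traversals its *sides*. A face is frustrated if its boundary walk is.

Potentials are rational, and $L$ denotes the encoding length of the input. We use the fact that linear programs, integer linear equations and Smith normal forms can be handled in polynomial time (Schrijver, 1986; Kannan & Bachem, 1979).

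### 2.2 ENERGIES AND REPARAMETERIZATIONS

Let the two values of each variable be $\pm\frac12$. Orient every edge arbitrarily. For $e=uv$ and $y\in\mathbb R^V$, put

$$(Dy)_e=y_u-\sigma_e y_v.$$

Up to a constant, the negative of the objective in (1) is

$$\mathcal E(x)=\sum_e w_e|(Dx)_e|+h\cdot x,$$

for some $w\ge0$ and $h\in\mathbb Q^V$. We allow $w_e=0$, and we use the same formula for all real vectors.

For $\phi\in\mathbb R^E$ with $|\phi_e|\le w_e$ for all $e$, define

$$c_\phi(f)=\sum_e\big(w_e|f_e|-\phi_ef_e\big).$$

This function is nonnegative, positively homogeneous and subadditive. It is linear on each orthant. The identity

$$\mathcal E(y)=c_\phi(Dy)+(h+D^\top\phi)\cdot y\tag{2}$$

is a reparameterization by *singleton transformations*, in the language of Weller & Jebara (2013).

By linear programming, minimize $\|h+D^\top\phi\|_1$ over $|\phi|\le w$. Let $\eta$ be the vector $h+D^\top\phi$ at one minimizer, and set

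$$\ell=-\tfrac12\|\eta\|_1,\qquad \Phi=\{\phi:\ |\phi|\le w,\ h+D^\top\phi=\eta\}.$$

The number $\ell$ is the roof dual bound. All members of the polytope $\Phi$ certify this same bound, but the choice among them will matter.

## 3 RESULTS FOR ALL BINARY PAIRWISE MRFS

Let $\mathbb H=\mathbb Z+\frac12$. Note that $Dy$ is an integer vector for every $y\in\mathbb H^V$.

### 3.1 ROUNDING

We apply functions of one variable to vectors coordinatewise.

**Lemma 1.** *Let $\rho$ be an odd nondecreasing function on $\mathbb R$ or on $\mathbb H$, and let $y$ have coordinates in its domain.*

*(a) Each coordinate of $D\rho(y)$ is zero or has the same sign as the corresponding coordinate of $Dy$.*

*(b) Suppose that $\rho(t+M)=\rho(t)+\mu$ for all $t$, where $M$ is a positive integer. Then for $b\in\mathbb Z^E$, the same relation holds between $D\rho(y)+\mu b$ and $Dy+Mb$.*

*Proof.* In (b), the coordinates at $e=uv$ are $\rho(y_u+Mb_e)-\rho(\sigma_ey_v)$ and $(y_u+Mb_e)-\sigma_ey_v$. The claim follows from monotonicity. Part (a) is the same calculation with $b=0$. □

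The next lemma is a form of persistency. It removes both the singleton terms and the bounds on the variables.

**Lemma 2.** *For every $\phi\in\Phi$,*

$$\min_{x\in\{\pm1/2\}^V}\mathcal E(x)=\ell+\min_{y\in\mathbb H^V}c_\phi(Dy).$$

*Given $y\in\mathbb H^V$, a configuration $x$ with $\mathcal E(x)\le\ell+c_\phi(Dy)$ can be found in polynomial time.*

*Proof.* By (2), every configuration satisfies $\mathcal E(x)\ge\ell+c_\phi(Dx)$. So it suffices to prove the second statement.

We have $\mathcal E(z)=\max_{|\phi'|\le w}(h+D^\top\phi')\cdot z$. By the minimax theorem, the minimum of $\mathcal E$ on $[-\frac12,\frac12]^V$ is $\ell$. Compute a minimizer $\hat z$. Then (2) forces $c_\phi(D\hat z)=0$ and $\eta\cdot\hat z=\ell$. In particular, $\hat z_v=-\frac12\operatorname{sign}\eta_v$ whenever $\eta_v\ne0$.

Let $z=y+T\hat z$. Take $T$ large enough that $|z_v|\ge\frac12$ for all $v$, and that $z_v$ has the sign of $\hat z_v$ whenever $\hat z_v\ne0$. Subadditivity gives $c_\phi(Dz)\le c_\phi(Dy)$.

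Let $\rho$ clip its argument to $[-\frac12,\frac12]$, and put $x=\rho(z)$. Then $x$ is a configuration and $\eta\cdot x=\ell$. Both $\rho(t)$ and $t-\rho(t)$ are odd and nondecreasing. Lemma 1(a) therefore gives

$$c_\phi(Dz)=c_\phi(Dx)+c_\phi(D(z-x))\ge c_\phi(Dx).$$

The claim follows from (2). □

For $b\in\mathbb Z^E$, define

$$\beta_\phi(b)=\min_{y\in\mathbb R^V}c_\phi(Dy+b).$$

**Lemma 3.** *Let $\phi\in\Phi$ and $b\in\mathbb Z^E$.*

*(a) $\beta_\phi(b)=\max_{\phi'\in\Phi}(\phi'-\phi)\cdot b$.*

*(b) A vector $z\in\mathbb Z^V$ with $c_\phi(Dz+2b)\le2\beta_\phi(b)$ can be found in polynomial time.*

*Proof.* We have $c_\phi(f)=\max_{|\phi'|\le w}(\phi'-\phi)\cdot f$. Substitute $f=Dy+b$ and apply linear programming duality. Since $y$ is free, the dual requires $D^\top(\phi'-\phi)=0$, that is, $\phi'\in\Phi$. This proves (a).

For (b), let $y$ attain the minimum. For $\theta\in[0,1)$, define

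$$\rho_\theta(t)=\tfrac12\big(\lfloor t+\theta\rfloor-\lfloor-t+\theta\rfloor\big).$$

This function is odd and nondecreasing. It satisfies $\rho_\theta(t+1)=\rho_\theta(t)+1$ and $\int_0^1\rho_\theta(t)\,d\theta=t$. By Lemma 1(b) and linearity on orthants,

$$\beta_\phi(b)=\int_0^1c_\phi(D\rho_\theta(y)+b)\,d\theta.$$

The vector $\rho_\theta(y)$ takes $O(|V|)$ values as $\theta$ varies. Choose the best one and put $z=2\rho_\theta(y)$. □

### 3.2 CENTRAL REPARAMETERIZATIONS

Fix a subgroup $\Lambda\subseteq\mathbb Z^E$ that contains $D\mathbb H^V$, given by a basis. It also contains $D\mathbb Z^V$. Put

$$r=\operatorname{rank}\Lambda-\operatorname{rank}D.$$

Call $\phi\in\Phi$ *central* if

$$\beta_\phi(-b)\le(2r+1)\,\beta_\phi(b)\qquad\text{for all }b\in\Lambda.$$

**Lemma 4.** *A central $\phi$ exists and can be found in polynomial time.*

*Proof.* Choose $b_1,\dots,b_r\in\Lambda$ that, together with $D\mathbb R^V$, span the real span of $\Lambda$. Let $\Omega\subseteq\mathbb R^r$ be the image of $\Phi$ under $\phi\mapsto(\phi\cdot b_i)_{i\le r}$, and let $d=\dim\Omega$.

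Differences of members of $\Phi$ are orthogonal to $D\mathbb R^V$. So by Lemma 3(a), for each $b\in\Lambda$ there is $\xi\in\mathbb R^r$ such that

$$\beta_\phi(\pm b)=\max_{q\in\Omega}\ \pm\,\xi\cdot(q-p),$$

where $p$ is the image of $\phi$. It therefore suffices to arrange that

$$p-\frac{q-p}{2r+1}\in\Omega\qquad\text{for all }q\in\Omega.\tag{3}$$

We grow a simplex, as in Lenstra (1983). First find vertices of $\Phi$ whose images $p_0,\dots,p_d$ affinely span $\Omega$. This can be done by repeatedly optimizing in directions orthogonal to the current affine hull.

Let $\alpha_0,\dots,\alpha_d$ be the barycentric coordinates with respect to these points. While some $\alpha_i$ has maximum greater than 2 on $\Omega$, replace $p_i$ by the image of a maximizing vertex of $\Phi$. Each replacement more than doubles the volume of the simplex. Vertices of $\Phi$ have polynomial encoding length, so there are polynomially many replacements.

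At termination, let $\phi$ be the average of the $d+1$ chosen vertices. The point in (3) then has barycentric coordinates

$$\frac1{2r+1}\left(\frac{2r+2}{d+1}-\alpha_i(q)\right).$$

These are nonnegative, since $d\le r$ and $\alpha_i(q)\le2$. □

Within $\Lambda$, the condition $f\in D\mathbb R^V$ amounts to $r$ linear equations. We now show that these may be relaxed to congruences.

**Theorem 5** (Exact congruence relaxation)**.** *Let $\phi$ be central and let $M=4r+4$. Then*

$$\min_{x\in\{\pm1/2\}^V}\mathcal E(x)=\ell+\min\{c_\phi(f):\ f\in D\mathbb H^V+M\Lambda\}.$$

*Given $f\in D\mathbb H^V+M\Lambda$, a configuration $x$ with $\mathcal E(x)\le\ell+c_\phi(f)$ can be found in polynomial time.*

*Proof.* By Lemma 2, it suffices to turn such an $f$ into a vector $y^*\in\mathbb H^V$ with $c_\phi(Dy^*)\le c_\phi(f)$. Solve integer linear equations to write $f=Dy+Mb$, with $y\in\mathbb H^V$ and $b\in\Lambda$. For $t\in\mathbb H$, define

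$$\rho(t)=\lfloor2t/M\rfloor+\tfrac12,\qquad \rho'(t)=t-\rho(t).$$

Since $M$ is even and $2t$ is odd, $2t/M$ is not an integer. Hence both functions are odd. When $t$ increases by 1, $\rho(t)$ increases by 0 or 1, so both are nondecreasing. Also

$$\rho(t+M)=\rho(t)+2,\qquad \rho'(t+M)=\rho'(t)+M-2.$$

Apply Lemma 3(b) to $-b$ to obtain $z\in\mathbb Z^V$. Then

$$\begin{aligned}
c_\phi(f)&=c_\phi(D\rho(y)+2b)+c_\phi\big(D\rho'(y)+(M-2)b\big)&&\text{by Lemma 1(b)}\\
&\ge c_\phi(D\rho(y)+2b)+(M-2)\beta_\phi(b)&&\text{by homogeneity}\\
&\ge c_\phi(D\rho(y)+2b)+2\beta_\phi(-b)&&\text{by centrality}\\
&\ge c_\phi(D\rho(y)+2b)+c_\phi(Dz-2b)&&\text{by the choice of }z\\
&\ge c_\phi\big(D(\rho(y)+z)\big)&&\text{by subadditivity.}
\end{aligned}$$

The vector $y^*=\rho(y)+z$ lies in $\mathbb H^V$, as required. □

Informally, a relaxed solution carries $M$ copies of an error $b$. We discard $M-2$ of them, and centrality ensures that the saving pays for cancelling the last two.

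## 4 MODELS WITH FEW FRUSTRATED FACES

Let $G$ be cellularly embedded with Euler genus $g$ and $k$ frustrated faces. We choose $\Lambda$ so that $r$ is small and the relaxation in Theorem 5 is a shortest path problem.

### 4.1 THE FACE LATTICE

Let $F_0$ be the set of unfrustrated faces. For $R\in F_0$, let $u_R\in\mathbb Z^{F_0}$ be its unit vector, and let $v_0,e_1,v_1,\dots,e_m,v_m=v_0$ be its boundary walk. Put $\pi_i=\sigma_{e_1}\cdots\sigma_{e_i}$, so that $\pi_0=\pi_m=1$. For the $i$th side $s$ of this walk, there is a sign $\varepsilon_s$ such that

$$\pi_{i-1}y_{v_{i-1}}-\pi_iy_{v_i}=\varepsilon_s(Dy)_{e_i}\qquad\text{for all }y.\tag{4}$$

Put $a_s=\varepsilon_su_R$. For a side $s$ of a frustrated face, put $a_s=0$. Writing $s(e),s'(e)$ for the sides of $e$, define

$$\partial f=\sum_ef_e\,(a_{s(e)}+a_{s'(e)}),\qquad \Lambda=\{f\in\mathbb Z^E:\partial f=0\}.$$

The left side of (4) telescopes around each face in $F_0$. Hence $\partial D=0$, and so $D\mathbb H^V\subseteq\Lambda$. Define $r$ and $M$ as in section 3, and let

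$$\Gamma=\Lambda/(D\mathbb Z^V+M\Lambda).$$

**Lemma 6.** *We have $r\le g+k$ and $|\Gamma|\le2M^r$.*

*Proof.* Consider a linear dependence among the rows of $\partial$, and give the frustrated faces coefficient zero. Faces that share an edge must have coefficients of equal absolute value. The dual graph is connected, so the space of dependences has dimension at most one. Thus $\operatorname{rank}\partial\ge|F|-k-1$. Since $G$ is connected, $\operatorname{rank}D\ge|V|-1$. Euler's formula now gives $r\le g+k$.

The group $\Lambda/D\mathbb Z^V$ has rank $r$, and its torsion elements are represented by integer vectors $Dy$ with $y$ real. For such $y$, we have $y_u\equiv\sigma_ey_v\pmod1$ on every edge.

If $G$ is balanced, subtracting an element of $\ker D$ makes $y$ integral. Otherwise a frustrated cycle forces $y\in\mathbb Z^V$ or $y\in\mathbb H^V$. So the torsion subgroup has order at most 2, which gives the bound on $|\Gamma|$. □

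### 4.2 THE ALGORITHM

As the kernel of an integer matrix, $\Lambda$ is a direct summand of $\mathbb Z^E$. The quotient map $\Lambda\to\Gamma$ therefore extends to a homomorphism $\lambda:\mathbb Z^E\to\Gamma$. Smith normal forms give $\lambda$, and a description of $\Gamma$ as a product of cyclic groups, in polynomial time.

Write $\lambda_e$ for the image of the unit vector of $e$, and put $\gamma^*=\lambda(D(\frac12,\dots,\frac12))$. Then

$$D\mathbb H^V+M\Lambda=\{f\in\Lambda:\lambda(f)=\gamma^*\}.\tag{5}$$

Let $Q=\{0\}\cup\{\pm u_R:R\in F_0\}$. For each edge $e$, each $\tau\in\{\pm1\}$ and each ordering $(s,s')$ of the sides of $e$, create a *step* of type $(e,\tau)$ from $-\tau a_s$ to $\tau a_{s'}$. The steps form a directed graph on $Q$.

Define a network $\mathcal N$ with node set $\Gamma\cup(\Gamma\times Q\times Q)$ and the following arcs:

- for each $\gamma\in\Gamma$ and $q\in Q$, untyped arcs in both directions between $\gamma$ and $(\gamma,q,q)$;
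- for each $\gamma\in\Gamma$, each $q_0\in Q$ and each step $q\to q'$ of type $(e,\tau)$, an arc of that type from $(\gamma,q_0,q)$ to $(\gamma+\tau\lambda_e,q_0,q')$.

The source is $0\in\Gamma$ and the target is $\gamma^*$. A source–target walk encodes a sequence of closed walks of steps whose labels $\tau\lambda_e$ sum to $\gamma^*$. The network has $O(M^r|E|^2)$ nodes and arcs, and it does not depend on $w$ or $h$.

For a walk in $\mathcal N$, let $n_e^+$ and $n_e^-$ count its arcs of types $(e,1)$ and $(e,-1)$.

**Lemma 7.** *For every source–target walk, $n^+-n^-$ belongs to the set (5). Conversely, for every $f$ in (5), there is a source–target walk with $n_e^\pm=\max(\pm f_e,0)$ for all $e$.*

*Proof.* For a step of type $(e,\tau)$, the head minus the tail is $\tau(a_{s(e)}+a_{s'(e)})$. Summing around closed walks gives $\partial(n^+-n^-)=0$. The labels give $\lambda(n^+-n^-)=\gamma^*$.

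Conversely, take $|f_e|$ tokens for each edge $e$. With $\tau=\operatorname{sign}f_e$, give each token two ends, with values $\tau a_{s(e)}$ and $\tau a_{s'(e)}$. Since $\partial f=0$, for each $R\in F_0$ we can pair the ends of value $u_R$ with those of value $-u_R$.

This links the tokens into cycles, and into paths whose two extreme ends have value 0. Traverse each of these in either direction. A token entered at an end of value $p$ and left at an end of value $p'$ is a step from $-p$ to $p'$. The next token is entered at an end of value $-p'$, so its step starts at $p'$. Each cycle or path is thus a closed walk of steps. Together their labels sum to $\lambda(f)=\gamma^*$. □

**Theorem 8.** *Given a binary pairwise MRF and a cellular embedding of its graph with Euler genus $g$ and $k$ frustrated faces, a MAP configuration can be found in time*

$$(4g+4k+4)^{g+k}\,L^{O(1)}.$$

*The singleton potentials are arbitrary, and the exponent of $L$ is an absolute constant.*

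*Proof.* Compute a central $\phi$ by Lemma 4. Give each arc of type $(e,\tau)$ the length $w_e-\tau\phi_e\ge0$, and give the untyped arcs length zero.

Every walk has length at least $c_\phi(n^+-n^-)$, with equality for the walks in the second part of Lemma 7. By Theorem 5, the distance from source to target is

$$\min_x\mathcal E(x)-\ell.\tag{6}$$

Find a shortest path by Dijkstra's algorithm, and apply Theorem 5 to its vector $n^+-n^-$. Lemma 6 gives the running time. □

### 4.3 AN EXACT LINEAR PROGRAM

Define

$$P(G)=\operatorname{conv}\{(x,z):\ x\in\{\pm\tfrac12\}^V,\ z\in\mathbb R^E,\ z_e\ge|(Dx)_e|\ \text{for all }e\}.$$

Every MAP problem with signed graph $G$ is the minimization of $w\cdot z+h\cdot x$ over $P(G)$.

**Theorem 9.** *A point $(x,z)$ lies in $P(G)$ if and only if $x\in[-\frac12,\frac12]^V$ and $\mathcal N$ has a unit source–target flow whose totals $n_e^\pm$ on the arcs of types $(e,\pm1)$ satisfy*

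$$2n_e^+\le z_e+(Dx)_e,\qquad 2n_e^-\le z_e-(Dx)_e\qquad(e\in E).\tag{7}$$

*This linear system has $O\big((4g+4k+4)^{g+k}|E|^2\big)$ variables and constraints.*

*Proof.* Lemma 7, applied to $f=Dx$, shows that each point generating $P(G)$ satisfies the system. By convexity, so does every point of $P(G)$.

Conversely, let $(x,z)$ satisfy the system. The polyhedron $P(G)$ is rational, and a linear function that is bounded below on it has nonnegative coefficients on $z$. So it suffices to show that $w\cdot z+h\cdot x$ is at least the minimum energy, for all rational $w\ge0$ and $h$.

Take a central $\phi$ for these data. Then

$$\begin{aligned}
w\cdot z+h\cdot x&=\sum_e\Big[(w_e-\phi_e)\frac{z_e+(Dx)_e}2+(w_e+\phi_e)\frac{z_e-(Dx)_e}2\Big]+\eta\cdot x\\
&\ge\sum_e\big[(w_e-\phi_e)n_e^++(w_e+\phi_e)n_e^-\big]+\ell.
\end{aligned}$$

The last sum is the cost of a unit flow under nonnegative lengths, so it is at least the distance (6). □

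### 4.4 REMARKS

**Parity alone is not enough.** Embed $K_4$ in the plane with all edges repulsive, so that $\Lambda=\mathbb Z^E$. If we took $M=2$, the negative of the incidence vector of each perfect matching would belong to (5). Averaging the three matchings would make $x_v=-\frac16$, $z_e=\frac13$ feasible in (7). This point represents a fractional stable set of total size $\frac43$, which is impossible in $K_4$.

**The exponent is nearly optimal.** Every cellular embedding satisfies $g+k\le|E|-|V|+2$. An algorithm running in time $2^{o(g+k)}L^{O(1)}$ would therefore solve stable set in time $2^{o(|E|)}L^{O(1)}$. This would contradict the Exponential Time Hypothesis (Impagliazzo et al., 2001).

## 5 MODELS WITH FEW DISJOINT FRUSTRATED CYCLES

There may be many frustrated faces even when $\nu=1$. We show that few vertices meet them all. For planar graphs, a linear bound of this kind appears in Fiorini et al. (2007). Our greedy argument is modelled on Dvořák (2013).

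**Lemma 10.** *Given a cellular embedding of Euler genus $g$, we can find in polynomial time a set $X$ of at most $5g+63\nu$ vertices that meets every frustrated face.*

*Proof.* Let $I$ be the simple bipartite incidence graph between vertices and frustrated faces. It embeds in the same surface, so every subgraph with $n$ nodes has at most $2n+2g$ edges. By the deficiency form of Hall's theorem, we can orient all but at most $2g$ edges of $I$ so that every out-degree is at most 2. Start by putting the vertex end of each unoriented edge into $X$.

While some frustrated face $R$ misses $X$, add $R$ to a list $\mathcal A$. Then add to $X$ the out-neighbors of $R$ and one arbitrary vertex of $R$. At the end, $|X|\le2g+3|\mathcal A|$.

Suppose that $R$ precedes $R'$ in the list and that they share a vertex $v$. Then $v$ was not in $X$ when $R'$ was chosen. So both incidences are oriented, and $v\to R$. There are two cases.

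- If $R'\to v\to R$, the out-degree bound allows at most $4|\mathcal A|$ such pairs.
- If $R'\leftarrow v\to R$, then $v$ determines the pair. These pairs form a simple graph on $\mathcal A$ that embeds in the surface, so there are at most $3(|\mathcal A|+g)$ of them.

If $|\mathcal A|\ge g$, there are thus at most $10|\mathcal A|$ intersecting pairs. By Turán's theorem, at least $|\mathcal A|/21$ of the listed faces are pairwise vertex-disjoint. Each has a frustrated cycle in its boundary. Hence $|\mathcal A|\le\max(g,21\nu)$, and the bound follows. □

**Theorem 11.** *Given a binary pairwise MRF and an embedding of its graph with Euler genus $g$, a MAP configuration can be found in time $(g+\nu+2)^{O(g+\nu)}L^{O(1)}$.*

*Proof.* Pass to a cellular embedding and take $X$ from Lemma 10. For each assignment to $X$, absorb the terms involving $X$ into the remaining singleton terms and a constant. Keep the vertices of $X$ and their edges in the embedding, with all their coefficients zero. The signs of these edges may now be changed freely.

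Consider the graph on the faces formed by the duals of these edges. The faces around any one vertex of $X$ lie in a single component. So all frustrated faces lie in at most $|X|$ components.

Changing the sign of an edge between two different faces changes the frustration of both. Working inward from the leaves of a spanning tree of each of these components, we can leave at most one frustrated face in each. Apply Theorem 8 with $k\le|X|$, and return the best of the $2^{|X|}$ solutions. □

**Corollary 12.** *Let a graph be given with a cellular embedding of Euler genus $g$. Let $\kappa$ be either its number of odd faces or its maximum number of vertex-disjoint odd cycles. Then MWSS can be solved in time $(g+\kappa+2)^{O(g+\kappa)}L^{O(1)}$. The stable set polytope has an extended formulation of size $(g+\kappa+2)^{O(g+\kappa)}\cdot O(|E|^2)$.*

*Proof.* On each edge, penalize choosing both ends by more than the largest vertex weight. All edges are then repulsive, so Theorems 8 and 11 give the algorithms.

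When all edges are repulsive, the equations $z_e=-(Dx)_e$ define a face of $P(G)$. Its projection to $x$ is a translate of the stable set polytope. So Theorem 9 handles the first choice of $\kappa$.

For the second choice, change signs as in the proof of Theorem 11, and impose these equations only on the edges of $G-X$. This gives a formulation for the stable set polytope of $G-X$. The stable sets of $G$ with a given intersection with $X$ correspond to a face of that polytope. Combine these at most $2^{|X|}$ faces by the union construction of Balas (1998). □

Taking $g=0$ gives the algorithm requested in Question 1.8 of Choi et al. (2025). Disconnected plane graphs cause no difficulty, since each odd face of a component contains an odd face of the whole graph.

## 6 BEYOND A SINGLE SURFACE

Weller & Jebara (2013) glue models at single variables. We now allow larger overlaps.

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the simple graph induced on it, with each of its adhesion sets made into a clique. An *$(a,g)$-decomposition* is a tree decomposition together with the following data for each bag $B$:

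- a set $A_B\subseteq B$ of at most $a$ *apex* vertices;
- an embedding, with Euler genus at most $g$, of the graph $T_B$ obtained from the torso by deleting $A_B$.

**Theorem 13.** *Given a binary pairwise MRF and an $(a,g)$-decomposition of its graph, a MAP configuration can be found in time $2^{O(a)}(g+\nu+2)^{O(g+\nu)}L^{O(1)}$.*

*Proof.* *Step 1: make every triangle of each $T_B$ bound a face.* Apply the following operations for as long as possible.

- Suppose that $T_B-Z$ is disconnected for a clique $Z$ of size at most 3, possibly empty. Split $B$ accordingly into two bags that overlap in $Z\cup A_B$ and both keep the apex set $A_B$. Each old adhesion set is a clique of the torso, so it lies in one of the new bags. The new embedded graphs are induced subgraphs of $T_B$.
- Otherwise $T_B$ is empty or connected, and in the latter case we take its embedding to be cellular. If some triangle does not separate the surface, move its vertices into $A_B$. Cutting along the triangle lowers the Euler genus.

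Each split reduces the total number of nonadjacent pairs in the graphs $T_B$. The second operation does not increase this number, and it occurs at most $g$ times in the history of any bag. So the process takes polynomial time.

At the end, every triangle separates the surface and has no vertex on one of its sides. It therefore bounds a face. If $T_B$ contains $K_4$, then all four of its triangles bound faces, so $T_B=K_4$. In that case move these four vertices into $A_B$. Now $|A_B|\le a+3g+4$, and every clique of $T_B$ has size at most 3.

*Step 2: define tables.* Root the tree. Let $U_B$ be the set of vertices that occur only in $B$ or its descendants. For each component $K$ of $G[U_B]$, the neighborhood $N(K)$ lies in the adhesion set between $B$ and its parent. Hence $|N(K)|\le a+3g+7$.

For every assignment to $N(K)$, we tabulate the minimum over $x_K$ of the energy terms involving $K$. We do this from the leaves upward. At the root it solves the problem, and a minimizer is recovered by backtracking.

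Fix $B$ and $K$. Each component $K'$ of $G[K\setminus B]$ already has a table, computed at a child of $B$. Its set of attachments

$$S(K')=(N(K')\cap K)\setminus A_B$$

is a clique of $T_B$. For each set $S$ that arises, let $G_S$ consist of $S$, all components $K'$ with $S(K')=S$, and the edges joining these components to $S$. This grouping stays fixed below.

*Step 3: clamp the unbalanced groups.* Start with $Y=A_B\cap K$. Call $S$ *bad* if $S\setminus Y\ne\emptyset$ and $G_S-Y$ is not balanced. Choose a maximal family of bad sets whose parts outside $Y$ are pairwise disjoint, and add these sets to $Y$.

The family has at most $\nu$ members, since they supply vertex-disjoint frustrated cycles. For every bad set $S$, the set $S\setminus Y$ shrinks, and no new bad set appears. After three rounds none remains, and $Y$ has grown by at most $9\nu$.

*Step 4: replace the groups by gadgets.* Enumerate the assignments to $N(K)\cup Y$. A group with $S\subseteq Y$ contributes a constant.

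For any other group, flip variables to make $G_S-Y$ associative. Partial minimization preserves submodularity. So the sum of the group's tables is a submodular function of the at most three flipped variables in $S\setminus Y$. Such a function can be represented by singleton terms and associative edges, using one auxiliary variable when there are three arguments and none otherwise (Kolmogorov & Zabih, 2004). Undoing the flips gives a gadget whose union with $G_S-Y$ is balanced.

Add these gadgets to $G[(K\cap B)\setminus Y]$. The resulting graph $G'$ embeds in the surface of $T_B$: auxiliary vertices go inside their triangular faces, and all edges not incident with them run alongside edges of $T_B$.

Finally, $G'$ has at most $\nu$ vertex-disjoint frustrated cycles. A cycle that uses an edge of a gadget contains two of its at most three attachment vertices. So among disjoint cycles, at most one uses each gadget. Replace each passage through a gadget by a path with the same ends through a component $K'$ of its group. This path has the same sign, by balance. We obtain vertex-disjoint frustrated closed walks in $G$, which proves the claim.

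Theorem 11 now solves each component of $G'$. There are $2^{O(a+g+\nu)}$ assignments for each of polynomially many pairs $(B,K)$, which gives the running time. □

Thilikos & Wiederrecht (2024) define a sequence of graphs called *shallow vortex grids*. They prove that, for each such graph $H$, there is a constant $c$ such that every $H$-minor-free graph has a $(c,c)$-decomposition, computable in polynomial time for fixed $H$. Shallow vortex grids contain $K_{3,t}$ minors for arbitrarily large $t$ (see Gorsky et al., 2025, section 1.1). Theorem 13 therefore gives the following.

**Corollary 14.** *Fix a minor $H$ of a shallow vortex grid, for example $H=K_{3,t}$. On $H$-minor-free graphs, binary pairwise MAP inference and MWSS can be solved in time $(\nu+2)^{O(\nu+1)}L^{O(1)}$. The implied constants depend only on $H$.*

These algorithms can be applied block by block, absorbing each leaf block into a singleton term at its cut vertex. Balanced blocks of any topology can be included, using minimum cuts. The frustrated blocks $T_{m,n}$ and $U_n$ of Weller & Jebara (2013) are planar and have $\nu=1$. So every model in their characterization is covered with $g=0$ and $\nu=1$ on its unbalanced blocks.

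## 7 CONCLUSIONS

For binary pairwise models on a surface, the exponential cost of exact MAP inference depends only on the genus and the amount of frustration, whatever the singleton potentials. The key is to choose a central reparameterization among those that attain the roof dual bound.

Two questions remain. The first is whether inference is fixed-parameter tractable in $\nu$ on all graphs. Our method does not handle the vortices that arise in the structure theorem of Fiorini et al. (2025). The second is whether the logarithmic factor in the exponent of Theorem 8 can be removed, and whether planar models admit a dependence of $2^{o(k)}$.
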